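# Monotonicity of the HSIC under coordinate and linear marginalization: exact conditions on kernels and inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsen and Alexanderian proved that, for products of augmented Gaussian kernels, the Hilbert–Schmidt Independence Criterion (HSIC) between correlated inputs and an output cannot increase when inputs are discarded. We strengthen this theorem in two ways. First, we identify all product kernels with this property and show that each gives a nonnegative decomposition of the HSIC under arbitrary dependence. Second, we extend monotonicity from coordinate marginals to all linear marginals, and find the exact moment condition under which characteristic kernels can achieve it. On $\mathbb R^d$ with $d\ge2$, one system of kernels serves all inputs with $\mathbb E\,w(\|X\|)<\infty$ if and only if $\int_1^\infty r^{d-3}w(r)^{-2}dr<\infty$. For function-valued inputs and regular weights $w$, the condition becomes $\int_1^\infty r^{-2}\log w(r)\,dr=\infty$. For radial densities on $\mathbb R^d$, we also give an exact criterion when the kernels may depend on the input law.

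## 1. Introduction

Global sensitivity analysis measures how strongly the output of a model
$$Y=f(X),\qquad X=(X_1,\dots,X_p),$$
depends on a given part of its input. We let $Y$ and each $X_i$ take values in a real separable Hilbert space, and we allow any dependence among the inputs.

The Sobol' indices [17] rest on a variance decomposition that requires independence. Indices built from the HSIC [4, 8] respond to the whole distribution of the output. Da Veiga [5, Theorem 4] obtained an ANOVA decomposition of the HSIC for independent inputs, using centered product kernels such as those of Durrande et al. [6]. For dependent inputs, a basic requirement is *monotonicity under marginalization*:
$$\operatorname{HSIC}(X_A,Y)\le \operatorname{HSIC}(X_B,Y)\quad\text{for } A\subseteq B\subseteq\{1,\dots,p\}.\tag{1.1}$$
Counterexamples of Liu and Ruan [14] show that radial kernels can violate (1.1). The main theorem of Larsen and Alexanderian [13, Theorem 3.7] establishes (1.1) for products of augmented Gaussian kernels. They leave a decomposition of the resulting indices under dependence to future work.

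Property (1.1) is tied to one coordinate system. Yet correlated inputs are often reduced along principal components, and function-valued inputs by Karhunen–Loève truncation or local averaging. Let $X_V$ be the orthogonal projection of $X$ onto a closed subspace $V$ of the input space. To compare such reductions, one needs *monotonicity under linear marginalization*:
$$\operatorname{HSIC}(X_U,Y)\le \operatorname{HSIC}(X_V,Y)\quad\text{for all closed subspaces } U\subseteq V.\tag{1.2}$$
The conditional covariance operators of Fukumizu, Bach, and Jordan [7] are monotone under projection, but their estimation requires a regularized inversion. To our knowledge, it was not known when the HSIC itself can satisfy (1.2) with characteristic kernels.

The contributions of this article are:

- a necessary and sufficient condition for (1.1) with product kernels, together with a nonnegative decomposition of the HSIC for dependent inputs (Theorem 3.3). This contains [13, Theorem 3.7];
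- kernels satisfying (1.2), and a proof that the moment conditions they require cannot be weakened, in every dimension $2\le d\le\infty$ (Theorem 4.8, our main result);
- an exact criterion for (1.2) at a single radial input density, when the kernels may be adapted to it (Theorem 4.9). For a Student law with $\alpha$ degrees of freedom, (1.2) is attainable exactly when $d<2\alpha+2$ (Section 5).

Several tools are classical. The expansion of product kernels in Section 3 is the one used in [5, 6]. Our use of Gegenbauer expansions follows ideas of Schoenberg [15] and Krivine [12]; see also Bach [3] for ridge functions. The logarithmic integral comes from Bernstein's approximation problem [10, 11]. Dot-product kernels on Hilbert spaces appear in [9], and Schölpple and Steinwart [16] study the related question of which function spaces fit inside a reproducing kernel Hilbert space (RKHS). All our results concern population quantities.

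## 2. Mathematical Preliminaries

### 2.1. Reproducing kernel Hilbert spaces

A *kernel* on a separable Hilbert space is a continuous, symmetric, positive semidefinite function $k$. Its RKHS $\mathcal H_k$ is separable, and its feature map $\Phi_k(x)=k(x,\cdot)$ is continuous. We use the following facts [1]. Sums and products of kernels are kernels, and $\mathcal H_k\subseteq\mathcal H_{k+k'}$. If $k(x,x')=\langle\Psi(x),\Psi(x')\rangle$ for a map $\Psi$ into a Hilbert space, then $\mathcal H_k$ consists of the functions $\langle F,\Psi(\cdot)\rangle$.

Let $\mathcal M_k$ be the set of Borel probability measures with $\int\|\Phi_k\|\,d\mathbb P<\infty$. As in [13], $k$ is *characteristic* if $\mathbb P\mapsto\int\Phi_k\,d\mathbb P$ is injective on $\mathcal M_k$.

### 2.2. Problem setup and the HSIC

Let $\mathcal X$ be the input space, with $d=\dim\mathcal X\ge2$. Let $\pi_V$ be the orthogonal projection onto a closed subspace $V$, so that $X_V=\pi_VX$. A kernel on $V$ is also regarded as a kernel on $\mathcal X$ by composition with $\pi_V$.

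Fix a bounded characteristic kernel $\ell$ on the output space $\mathcal Y\ne\{0\}$, and put $\widetilde\Phi(Y)=\Phi_\ell(Y)-\mathbb E\Phi_\ell(Y)$. If $X\sim\mathbb P\in\mathcal M_k$, define
$$\operatorname{HSIC}_k(X,Y)=\big\|\mathbb E[\Phi_k(X)\otimes\widetilde\Phi(Y)]\big\|_{HS}^2=\mathbb E\big[k(X,X')\langle\widetilde\Phi(Y),\widetilde\Phi(Y')\rangle\big],\tag{2.1}$$
where $(X',Y')$ is an independent copy of $(X,Y)$. This quantity is nonnegative and additive in $k$. It is unchanged if $\ell$ is centered and a constant is added, as is done in [13].

Our positive results hold for every output $Y$ jointly distributed with $X$. Our negative results need only *binary models*, in which $Y=y_1$ on $\{X\in E\}$ and $Y=y_0\neq y_1$ otherwise, for a Borel set $E$. For these,
$$\operatorname{HSIC}_k(X,Y)=\|\Phi_\ell(y_1)-\Phi_\ell(y_0)\|^2\,\|\mu_{\Phi_k}(E)\|^2,\qquad \mu_\Psi(E):=\int(\mathbf 1_E-\mathbb P(E))\Psi\,d\mathbb P,\tag{2.2}$$
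and the first factor is positive.

A law is *regular* if it has full support and no atoms. Every Borel function $\rho:\mathcal X\to[1,\infty)$ is integrable under some regular law: divide a nondegenerate Gaussian measure by $\rho$ and normalize.

## 3. Monotonicity under coordinate marginalization

We first show that an inequality between two HSIC values, at one regular input law, forces a relation between the two kernels.

### 3.1. Comparing kernels through binary models

**Lemma 3.1.** *Let $\mathbb P$ be regular, and let $\Psi$ be a continuous, Bochner integrable map from $\mathcal X$ into a separable Hilbert space. The closure of $\{t\mu_\Psi(E):t\ge0,\ E\text{ Borel}\}$ contains every finite sum $\sum_ia_i\Psi(x_i)$ with $\sum_ia_i=0$.*

*Proof.* Let $a:\mathcal X\to[0,1]$ be Borel with mean $\bar a$, and let $\Psi'$ be a simple function with $\|\Psi-\Psi'\|_{L^1}<\varepsilon$. Since $\mathbb P$ has no atoms, there is a set $E$ with $\mathbb P(E\cap D)=\int_Da\,d\mathbb P$ for each level set $D$ of $\Psi'$. Then $\mathbb P(E)=\bar a$ and
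$$\Big\|\mu_\Psi(E)-\int(a-\bar a)\Psi\,d\mathbb P\Big\|=\Big\|\int(\mathbf 1_E-a)(\Psi-\Psi')\,d\mathbb P\Big\|<\varepsilon .$$
Taking $a=\frac12+b/t$ with $t$ large shows that the closure contains $\int b\Psi\,d\mathbb P$ for every bounded $b$ of mean zero. Now take $b=\sum_ia_i\mathbf 1_{D_i}/\mathbb P(D_i)$, where $D_i$ is a ball shrinking to $x_i$. ∎

**Lemma 3.2.** *Let $\mathbb P\in\mathcal M_k\cap\mathcal M_{k'}$ be regular. Suppose that $\operatorname{HSIC}_k(X,Y)\le\operatorname{HSIC}_{k'}(X,Y)$ for all binary models with $X\sim\mathbb P$. Then*
$$\Big\|\sum_ia_i\Phi_k(x_i)\Big\|\le\Big\|\sum_ia_i\Phi_{k'}(x_i)\Big\|\quad\text{whenever }\sum_ia_i=0.\tag{3.1}$$
*Hence there is a linear contraction $T:\mathcal H_{k'}\to\mathcal H_k$ with $T(\Phi_{k'}(x)-\Phi_{k'}(x'))=\Phi_k(x)-\Phi_k(x')$ for all $x,x'$.*

*Proof.* Put $\Psi=(\Phi_k,\Phi_{k'})$. By (2.2), every $\mu_\Psi(E)$ lies in the closed cone $\{(h,h'):\|h\|\le\|h'\|\}$, so Lemma 3.1 gives (3.1). This defines $T$ on the closed span of the differences. Set $T=0$ on its orthogonal complement. ∎

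### 3.2. The monotone product kernels

Let $\mathcal X=\mathcal X_1\oplus\dots\oplus\mathcal X_p$ with $p\ge2$, and let $k_i$ be a nonconstant kernel on $\mathcal X_i$. Put
$$k_A=\prod_{i\in A}k_i,\qquad \kappa_i=k_i-1,\qquad \kappa_A=\prod_{i\in A}\kappa_i.$$
Write $\operatorname{HSIC}(X_A,Y)$ for the HSIC with kernel $k_A$, and call a law *admissible* if it lies in every $\mathcal M_{k_A}$. Define
$$\Delta_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\operatorname{HSIC}(X_A,Y),\quad\text{so that}\quad \operatorname{HSIC}(X_B,Y)=\sum_{A\subseteq B}\Delta_A.\tag{3.2}$$

**Theorem 3.3.** *The following are equivalent.*

*(a) For some admissible regular input law, (1.1) holds for all binary models.*

*(b) Each $\kappa_i$ is positive semidefinite.*

*(c) For every admissible input law and every output, $\Delta_A\ge0$ for all $A$.*

*In that case $\Delta_A=\operatorname{HSIC}_{\kappa_A}(X,Y)$. If also no $\mathcal H_{\kappa_i}$ contains a nonzero constant, then for each admissible regular input law the vectors $(\Delta_A/\operatorname{HSIC}(X,Y))_{A\ne\emptyset}$ arising from binary models are dense in the probability simplex.*

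*Proof.* Assume (a), and fix $i\ne j$. Since $k_j$ is nonconstant, there are $s,s'\in\mathcal X_j$ with $c=\|\Phi_{k_j}(s)-\Phi_{k_j}(s')\|^2>0$. Take any finitely many $t_m\in\mathcal X_i$ and $a_m\in\mathbb R$. Apply (3.1) to $k_{\{j\}}$ and $k_{\{i,j\}}$, with weights $a_m$ at $t_m+s$ and $-a_m$ at $t_m+s'$. This gives
$$c\Big(\sum_ma_m\Big)^2\le c\sum_{m,m'}a_ma_{m'}k_i(t_m,t_{m'}),$$
which is (b).

Assume (b). Then $k_B=\sum_{A\subseteq B}\kappa_A$ is a sum of kernels. Additivity in (2.1) and Möbius inversion give $\Delta_A=\operatorname{HSIC}_{\kappa_A}(X,Y)\ge0$, which is (c). By (3.2), (c) implies (a).

For the last claim, put $\Psi=(\Phi_{\kappa_A})_{A\ne\emptyset}$, with values in $\mathcal K=\bigoplus_{A\ne\emptyset}\mathcal H_{\kappa_A}$. Each summand is nonzero. By the assumption on constants, the vectors $(1,\Phi_{\kappa_i}(x_i))$ span a dense subspace of $\mathbb R\oplus\mathcal H_{\kappa_i}$. Their tensor products $(1,\Psi(x))$ therefore span a dense subspace of $\mathbb R\oplus\mathcal K$. Hence the differences $\Psi(x)-\Psi(0)$ span a dense subspace of $\mathcal K$. By Lemma 3.1, multiples of the vectors $\mu_\Psi(E)$ are dense in $\mathcal K$. By (2.2), the $\Delta_A$ are proportional to the squared norms of their components. ∎

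**Remark.** The augmented kernels of [13] have the form $k_i^*=1+k_{i,c}$, where $k_{i,c}$ is a Gaussian kernel centered with respect to the law of $X_i$. They satisfy (b), and all functions in $\mathcal H_{k_{i,c}}$ have mean zero. So Theorem 3.3 recovers [13, Theorem 3.7] and splits the indices defined there into nonnegative terms:
$$\mathbb F_B=\sum_{A\subseteq B}\frac{\Delta_A}{\operatorname{HSIC}(X,Y)},\qquad \mathbb T_B=\sum_{A\cap B\ne\emptyset}\frac{\Delta_A}{\operatorname{HSIC}(X,Y)}.$$
The density statement shows that no further linear inequality holds among these indices. Plain Gaussian kernels violate (b), so they violate (1.1) at every regular input law.

## 4. Monotonicity under linear marginalization

We now replace the $2^p$ coordinate subspaces by all closed subspaces. We impose no product structure, no invariance, and no regularity in $V$ on the kernels.

**Definition 4.1.** A *kernel system* assigns a characteristic kernel $k_V$ on $V$ to each closed subspace $V\subseteq\mathcal X$. It is *monotone at* $\mathbb P$ if $\mathbb P\in\mathcal M_{k_V}$ for all $V$ and (1.2) holds for $X\sim\mathbb P$ and every output $Y$. Here $\operatorname{HSIC}(X_V,Y)$ uses the kernel $k_V$.

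Given an RKHS $\mathcal H$ on $\mathcal X$ with feature map $\Phi$, put
$$\mathcal H^V=\{h\in\mathcal H:h=h\circ\pi_V\}=\{\Phi(x)-\Phi(\pi_Vx):x\in\mathcal X\}^\perp .$$
Let $\Pi_V$ be the orthogonal projection onto $\mathcal H^V$. If $U\subseteq V$, then $\mathcal H^U\subseteq\mathcal H^V$.

### 4.1. Kernel construction

In finite dimensions we build one RKHS that contains enough functions of every projection. On the shell $\|x\|\approx2^j$, a compactly supported function of $\pi_Vx$ varies on scale $1$ along the sphere, but only on scale $2^j$ along rays. Compressing the radial variable produces the exponent $d-2$.

**Lemma 4.2.** *Let $d<\infty$, and let $w_j>0$ satisfy $\sum_{j\ge0}2^{j(d-2)}w_j^{-2}<\infty$. There is a kernel system that is monotone at every $\mathbb P\in\mathcal M_{k_{\mathcal X}}$ and satisfies $k_{\mathcal X}(x,x)\le w_j^2$ for $2^j\le\|x\|\le2^{j+1}$.*

*Proof.* Let $\chi_j$, $j\ge0$, be the continuous functions on $[0,\infty)$ that are constant on $[0,1]$, affine on each $[2^i,2^{i+1}]$, and satisfy $\chi_j(2^i)=\delta_{ij}$. They sum to one. Put $a_0=w_0$ and $a_j=\min(w_{j-1},w_j)$, so that $\sum_j2^{j(d-2)}a_j^{-2}<\infty$. Define maps into $\mathbb R^d\times\mathbb R$ by
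$$\psi_0(x)=(x,0),\qquad \psi_j(x)=\big(2^jx/\|x\|,\ 2^{-j}\|x\|\big)\quad(j\ge1).$$
The Sobolev space $\mathcal S=H^{d+1}(\mathbb R^{d+1})$ is an RKHS with a translation-invariant kernel $M$. Scale its norm so that $M(z,z)=1$. Define
$$\Psi(x)=\big(a_j\chi_j(\|x\|)\,M(\psi_j(x),\cdot)\big)_{j\ge0}\in\ell^2(\mathcal S),\qquad k(x,x')=\langle\Psi(x),\Psi(x')\rangle,$$
where a term is zero when $\chi_j(\|x\|)=0$. Then $k$ is continuous and $k(x,x)=\sum_ja_j^2\chi_j(\|x\|)^2$, which gives the required bound.

We claim that $g\circ\pi_V\in\mathcal H_k$ for every $V\ne\{0\}$ and $g\in C_c^\infty(V)$. Suppose that $g$ is supported in the ball of radius $R$. Choose $\eta\in C_c^\infty((\frac14,4))$ equal to $1$ on $[\frac12,2]$, and $\zeta\in C_c^\infty((-1,1))$ with $\zeta(0)=1$. For $j\ge1$, put
$$F_j(z,\rho)=g(\rho\,\pi_Vz)\,\eta(\rho)\,\zeta(\|z\|-2^j).$$
Choose $F_0\in C_c^\infty(\mathbb R^{d+1})$ with $F_0(x,0)=g(\pi_Vx)$ for $\|x\|\le2$. Then $F_j(\psi_j(x))=g(\pi_Vx)$ whenever $\chi_j(\|x\|)\ne0$.

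For $j\ge1$, the support of $F_j$ lies in the set where
$$\tfrac14\le\rho\le4,\qquad \|z\|\ge1,\qquad \|\pi_Vz\|\le4R,\qquad \big|\|\pi_{V^\perp}z\|-2^j\big|\le4R+1.$$
So the derivatives of $F_j$ up to order $d+1$ are bounded uniformly in $j$. The support has volume $O(2^{j(d-\dim V-1)})$ if $V\ne\mathcal X$, and it is empty for large $j$ if $V=\mathcal X$. Hence $\|F_j\|_{\mathcal S}^2=O(2^{j(d-2)})$, and $F=(F_j/a_j)_j$ belongs to $\ell^2(\mathcal S)$. Since $\langle F,\Psi(x)\rangle=g(\pi_Vx)$, the claim follows.

Now take $\mathcal H=\mathcal H_k$ and $\Phi=\Phi_k$, and define $k_V(x,x')=\langle\Pi_V\Phi(x),\Pi_V\Phi(x')\rangle$ on $V$. Then $k_{\mathcal X}=k$ and $\mathcal M_k\subseteq\mathcal M_{k_V}$. For $V\ne\{0\}$, the RKHS of $k_V$ contains $C_c^\infty(V)$, so $k_V$ is characteristic. On $\{0\}$ every kernel is characteristic. Finally, $\Pi_V\Phi(\pi_Vx)=\Pi_V\Phi(x)$, so
$$\operatorname{HSIC}(X_V,Y)=\big\|\Pi_V\,\mathbb E[\Phi(X)\otimes\widetilde\Phi(Y)]\big\|_{HS}^2 .$$
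This is nondecreasing in $V$. ∎

In infinite dimensions we use dot-product kernels. They are characteristic by the classical uniqueness argument for the moment problem. From now on, a *weight* is a nondecreasing function $w:[0,\infty)\to[1,\infty)$.

**Lemma 4.3.** *Let $w$ be a weight such that $s\mapsto\log w(e^s)$ is convex on $[0,\infty)$ and $\int_1^\infty r^{-2}\log w(r)\,dr=\infty$. Put $M_n=\sup_{r\ge1}r^n/w(r)$. For any $d\le\infty$, the kernels*
$$k_V(x,x')=\sum_{n\ge0}4^{-n}M_n^{-2}\langle x,x'\rangle^n,\qquad x,x'\in V,$$
*form a system that is monotone at every law with $\mathbb E\,w(\|X\|)<\infty$.*

*Proof.* Divergence of the integral forces the slopes of $\log w(e^s)$ to be unbounded, so $0<M_n<\infty$. The series converges locally uniformly, and $k_V(x,x)\le\frac43w(\max(1,\|x\|))^2$. If $U\subseteq V$, then
$$\langle\pi_Vx,\pi_Vx'\rangle=\langle\pi_Ux,\pi_Ux'\rangle+\langle\pi_{V\cap U^\perp}x,\pi_{V\cap U^\perp}x'\rangle.$$
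By the binomial theorem, $k_V-k_U$ is a kernel on $\mathcal X$. So (1.2) follows from (2.1).

It remains to show that $k_V$ is characteristic. We first note that
$$\inf_{n\ge0}M_nr^{-n}\le r/w(r)\qquad(r>1).\tag{4.1}$$
Indeed, convexity gives $a\ge0$ with $w(\rho)\ge w(r)(\rho/r)^a$ for all $\rho\ge1$. For $n=\lfloor a\rfloor$, this yields $M_n\le r^a/w(r)\le r^{n+1}/w(r)$.

Suppose that two laws in $\mathcal M_{k_V}$ have the same embedding. Fix a unit vector $u\in V$, and let $\mu$ be the difference of their images under $\langle u,\cdot\rangle$. Each function $\langle u,\cdot\rangle^n$ lies in $\mathcal H_{k_V}$, so all moments of $\mu$ vanish. Also $\|x\|^n\le2^nM_n\|\Phi_{k_V}(x)\|$, so $\int|t|^nd|\mu|\le C2^nM_n$ with $C$ independent of $n$. For every $n$,
$$K(z):=\int\frac{d\mu(t)}{z-t}=z^{-n}\int\frac{t^n\,d\mu(t)}{z-t}.$$
By (4.1), $|K(z)|\le C|z|/w(|z|/2)$ when $\operatorname{Im}z\ge1$ and $|z|>2$. Hence $\int\log|K(s+i)|\,(1+s^2)^{-1}ds=-\infty$.

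For a bounded analytic function on a half-plane that is not identically zero, this boundary integral is finite [11]. Thus $K=0$ on the upper half-plane, and $\mu=0$ by Stieltjes inversion. The two laws have the same one-dimensional projections, so they are equal. ∎

### 4.2. The growth forced by monotonicity

Throughout this subsection, $(k_V)$ is a kernel system that is monotone at some regular law. We use (1.2) only for binary models, with $U$ a line and $V=\mathcal X$. Let $\mathcal H$ and $\Phi$ be the RKHS and feature map of $k_{\mathcal X}$. Put $\beta(r)=\sup_{\|x\|\le r}\|\Phi(x)\|$.

The first step shows that $\mathcal H$ contains a ridge function in every direction, and that all of them can be detected by one test function.

**Lemma 4.4.** *Let $\phi\not\equiv0$ be continuous and integrable on $\mathbb R$, with $\int\phi=0$ and $\int\beta(c|s|)|\phi(s)|\,ds<\infty$ for all $c>0$. There is a Borel map $u\mapsto h_u$ from $\mathcal X\setminus\{0\}$ to the unit sphere of $\mathcal H$ such that $h_u(x)=g_u(\langle u,x\rangle)$ for some function $g_u$, and*
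$$\delta(u):=\int g_u(s)\phi(s)\,ds$$
*is positive and upper semicontinuous.*

*Proof.* Put $u^*=u/\|u\|^2$ and $z_u=\int\phi(s)\Phi(su^*)\,ds$. The map $u\mapsto z_u$ is continuous by dominated convergence. Let $U=\mathbb Ru$, and let $T:\mathcal H\to\mathcal H_{k_U}$ be the contraction from Lemma 3.2. It annihilates every $\Phi(x)-\Phi(\pi_Ux)$, so $T=T\Pi_U$. Since $\int\phi=0$,
$$Tz_u=\int\phi(s)\Phi_{k_U}(su^*)\,ds .$$
The right side is a positive multiple of the difference of the embeddings of two distinct laws on $U$, namely the normalized images of $\phi^\pm(s)\,ds$. These laws lie in $\mathcal M_{k_U}$ because $T$ is a contraction. As $k_U$ is characteristic, $Tz_u\ne0$, and hence $\Pi_Uz_u\ne0$. Set $h_u=\Pi_Uz_u/\|\Pi_Uz_u\|$ and $g_u(s)=h_u(su^*)$. Then $\delta(u)=\|\Pi_Uz_u\|>0$.

For measurability, let $(x_j)_{j\ge1}$ be dense in $\mathcal X$, and put
$$v_j(u)=\Phi(x_j)-\Phi(\langle u,x_j\rangle u^*),\qquad S_u=\sum_j2^{-j}\frac{v_j(u)\otimes v_j(u)}{1+\|v_j(u)\|^2}.$$
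Then $0\le S_u\le I$, the map $u\mapsto S_u$ is norm continuous, and $\ker S_u=\mathcal H^U$. So $(I-S_u)^n$ decreases strongly to $\Pi_U$. It follows that $h_u$ is Borel in $u$, and that $\delta(u)^2=\inf_n\langle(I-S_u)^nz_u,z_u\rangle$ is upper semicontinuous. ∎

Next we average over directions. Let $\mathcal E\subseteq\mathcal X$ have finite dimension $N\ge2$, and let $\sigma$ be the uniform probability measure on its unit sphere $\mathbb S$. For $|t|<1$, let $R_tF(\theta)$ be the mean of $F$ over $\{v\in\mathbb S:\langle v,\theta\rangle=t\}$. By the Funk–Hecke formula [2], $R_t$ multiplies spherical harmonics of degree $n$ by $G_n^N(t)$. Here $G_n^N$ is the Gegenbauer polynomial normalized by $G_n^N(1)=1$, and $|G_n^N|\le1$ on $[-1,1]$.

Suppose that $F:\mathbb S\to\mathcal H$ is Borel, that $\|F(v)\|\le1$, and that $F(v)(x)=\gamma_v(\langle v,x\rangle)$ for $x\in\mathcal E$. Then $\langle R_tF(\theta),\Phi(r\theta)\rangle$ is the mean of $\gamma_v(rt)$ over the same set of $v$. Integrating in $\theta$ gives
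$$\int\gamma_v(rt)\,d\sigma(v)=\int\langle R_tF(\theta),\Phi(r\theta)\rangle\,d\sigma(\theta)=\sum_{n\ge0}c_n(r)G_n^N(t),\qquad\sum_n|c_n(r)|\le\beta(r).\tag{4.2}$$
Here $c_n(r)$ is the inner product in $L^2(\sigma;\mathcal H)$ of the degree-$n$ components of $F$ and $\Phi(r\,\cdot)$. The last bound is the Cauchy–Schwarz inequality.

In finite dimensions, different radii draw on different degrees $n$. This gives a summability condition.

**Proposition 4.5.** *Let $d<\infty$ and $\mathcal E=\mathcal X$, and put $m_j=\min_{2^j\le r\le2^{j+1}}\int\|\Phi(r\theta)\|\,d\sigma(\theta)$. Then $\sum_{j\ge1}2^{j(d-2)}m_j^{-2}<\infty$.*

*Proof.* Apply Lemma 4.4 with $\phi=\phi_0^{(d)}$, the $d$th derivative of a nonzero $\phi_0\in C_c^\infty((-1,1))$. Put $F(v)=h_v$ and $\bar\delta=\int\delta\,d\sigma>0$. For $r\ge2$, define
$$Q_r=\int\phi(s)R_{s/r}\,ds,\qquad D_r(\theta)=\langle Q_rF(\theta),\Phi(r\theta)\rangle .$$
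By (4.2), $\int D_r\,d\sigma=\bar\delta$. Moreover, $D_r(\theta)$ is the integral against $\phi(s)$ of a mean of the numbers $g_v(s)=h_v(sv)$. Hence $|D_r|\le b:=\beta(1)\|\phi\|_{L^1}$. Hölder's inequality now gives
$$\bar\delta\le b^{1/3}\int|D_r|^{2/3}d\sigma\le b^{1/3}\,\|Q_rF\|_{L^2}^{2/3}\Big(\int\|\Phi(r\theta)\|\,d\sigma\Big)^{2/3}.\tag{4.3}$$

Write $G_n=G_n^d$ and $\nu=(d-2)/2$. On degree $n$, the operator $Q_r$ multiplies by $\lambda_n(r)=\int\phi(s)G_n(s/r)\,ds$, and $\lambda_0(r)=0$. We claim that
$$|\lambda_n(r)|\le Cr^{-\nu}\min(n/r,\ r/n)\qquad(n\ge1,\ r\ge2).\tag{4.4}$$
We have $G_n=P_n^{(a,a)}/\binom{n+a}{n}$ with $a=(d-3)/2$. A Jacobi polynomial with fixed parameters is $O(n^{-1/2})$ on $[-\frac12,\frac12]$, and $\frac{d}{dt}P_n^{(a,a)}=\frac12(n+2a+1)P_{n-1}^{(a+1,a+1)}$; see [18, Theorem 8.21.8 and (4.21.7)]. Therefore
$$|G_n^{(i)}(t)|\le C_in^{i-\nu}\qquad(|t|\le\tfrac12).$$
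For $n\le r$, integrating by parts $d$ times gives $|\lambda_n(r)|\le Cr^{-d}n^{d-\nu}\le Cr^{-\nu}(n/r)$.

For $n\ge r$, integrate the equation $(1-t^2)G_n''-(d-1)tG_n'+n(n+d-2)G_n=0$ to obtain
$$n(n+d-2)\int_0^tG_n=G_n'(0)-(1-t^2)G_n'(t)+(d-3)\int_0^t\tau G_n'(\tau)\,d\tau .$$
So $\int_0^tG_n=O(n^{-1-\nu})$ for $|t|\le\frac12$. One integration by parts gives $|\lambda_n(r)|\le Crn^{-1-\nu}\le Cr^{-\nu}(r/n)$. This proves (4.4).

Let $r_j\in[2^j,2^{j+1}]$ attain $m_j$, and let $F_n$ be the degree-$n$ component of $F$. By (4.3) and (4.4),
$$\frac{\bar\delta^3}{b}\sum_{j\ge1}\frac{2^{j(d-2)}}{m_j^2}\le\sum_{j\ge1}r_j^{2\nu}\|Q_{r_j}F\|_{L^2}^2\le C\sum_{n\ge1}\|F_n\|_{L^2}^2\sum_{j\ge1}\min\Big(\frac n{r_j},\frac{r_j}n\Big)^2 .$$
The inner sum is bounded uniformly in $n$, and $\sum_n\|F_n\|_{L^2}^2=1$. ∎

In infinite dimensions we need a rapidly decaying test function that annihilates all polynomials. We use Ingham's construction [10], arranged to handle all dilations of the weight at once.

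**Lemma 4.6.** *Let $w$ be a weight with $\int_1^\infty r^{-2}\log w(r)\,dr<\infty$. There is a continuous $\phi\not\equiv0$ such that, for all integers $n\ge0$ and all $c>0$,*
$$\int|s|^nw(c|s|)|\phi(s)|\,ds<\infty\qquad\text{and}\qquad\int s^n\phi(s)\,ds=0 .$$

*Proof.* Put $\omega_0(r)=\log w(r)+\sqrt r$. For $i\ge1$, choose $\rho_i\ge i$ with $\int_{\rho_i}^\infty r^{-2}\omega_0(ir)\,dr\le2^{-i}$. The function $\omega(r)=\sum_{i:\rho_i\le r}\omega_0(ir)$ is nondecreasing and unbounded, and $\int_0^\infty r^{-2}\omega\,dr\le1$. For $j\ge1$, let $\xi_j=\inf\{r:\omega(r)\ge j\}$. Then
$$\sum_j\xi_j^{-1}=\sum_j\int_{\xi_j}^\infty r^{-2}dr\le\int_0^\infty r^{-2}\omega(r)\,dr\le1.$$
Define
$$\phi(s)=\cos(2s)\prod_{j\ge1}\frac{\sin(s/\xi_j)}{s/\xi_j}.$$
At least $\omega(|s|/e)-1$ of the $\xi_j$ are at most $|s|/e$, so $|\phi(s)|\le e^{1-\omega(|s|/e)}$. Taking $i\ge ec$ gives $w(c|s|)|\phi(s)|\le e^{1-\sqrt{c|s|}}$ for large $|s|$, which proves the integrability claim. Also, $\phi$ is the characteristic function of a law supported in $[-3,-1]\cup[1,3]$. Its Fourier transform therefore vanishes near zero, so all its moments vanish. ∎

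**Proposition 4.7.** *Let $d=\infty$. If $\beta\le w$ for a weight $w$, then $\int_1^\infty r^{-2}\log w(r)\,dr=\infty$.*

*Proof.* Suppose that the integral is finite. Apply Lemma 4.4 with the function $\phi$ of Lemma 4.6. The sets $\{\delta\ge1/n\}$ are relatively closed and cover $\mathcal X\setminus\{0\}$. By Baire's theorem, $\delta\ge\delta_0>0$ on a closed ball with some center $u_0$ and radius $\varepsilon>0$.

For each $N\ge3$, choose an $N$-dimensional subspace $\mathcal E\perp u_0$, and put
$$F(v)=h_{u_0+\varepsilon v},\qquad \bar g_N=\int g_{u_0+\varepsilon v}\,d\sigma(v).$$
For $x\in\mathcal E$, we have $F(v)(x)=g_{u_0+\varepsilon v}(\varepsilon\langle v,x\rangle)$. Hence $|\bar g_N(s)|\le w(|s|/\varepsilon)$ and $\int\bar g_N\phi\ge\delta_0$. By (4.2),
$$\bar g_N(\varepsilon rt)=\sum_nc_n^N(r)G_n^N(t),\qquad\sum_n|c_n^N(r)|\le w(r).$$

Laplace's formula [2] states that $G_n^N(t)=\mathbb E\,(t+i\sqrt{1-t^2}\,Z)^n$, where $Z$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^{N-1}$. Since $|z^n-t^n|\le|z-t|/(1-|t|)$ for $|z|\le1$, it follows that
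$$\sup_n|G_n^N(t)-t^n|\le(1-|t|)^{-1}(N-1)^{-1/2}.$$
Pass to a subsequence along which $c_n^N(r)\to c_n(r)$ for all $n$ and all integers $r\ge1$. Then $\bar g_N(\varepsilon rt)\to\sum_nc_n(r)t^n$ for $|t|<1$.

Thus $\bar g_N$ converges pointwise on $\mathbb R$ to an entire function $g(s)=\sum_nb_ns^n$. By uniqueness of Taylor coefficients, $b_n(\varepsilon r)^n=c_n(r)$ for each integer $r\ge1$. Consequently
$$\sum_n|b_n||s|^n\le w(1+|s|/\varepsilon)\le w(2)+w(2|s|/\varepsilon).$$
Two applications of dominated convergence give
$$\delta_0\le\int g\phi=\sum_nb_n\int s^n\phi(s)\,ds=0,$$
a contradiction. ∎

### 4.3. The exact moment conditions

The constructions and the lower bounds match, which gives our main result.

**Theorem 4.8.** *Let $w$ be a weight. If $d=\infty$, assume that $s\mapsto\log w(e^s)$ is convex on $[0,\infty)$. There is a kernel system that is monotone at every input law with $\mathbb E\,w(\|X\|)<\infty$ if and only if*
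$$\begin{aligned}
&\int_1^\infty\frac{r^{d-3}}{w(r)^2}\,dr<\infty &&\text{when } 2\le d<\infty,\\
&\int_1^\infty\frac{\log w(r)}{r^2}\,dr=\infty &&\text{when } d=\infty .
\end{aligned}$$

*Proof.* Since $w$ is nondecreasing, the first condition is equivalent to $\sum_j2^{j(d-2)}w(2^j)^{-2}<\infty$. Sufficiency follows from Lemma 4.2 with $w_j=w(2^j)$, and from Lemma 4.3.

Conversely, suppose that such a system exists, and let $\Phi$ be the feature map of $k_{\mathcal X}$. Then $\|\Phi(x)\|\le Cw(\|x\|)$ for some $C\ge1$. Otherwise, choose $x_n$ with $\|\Phi(x_n)\|\ge2^nw(\|x_n\|)$. The law with masses proportional to $2^{-n}/w(\|x_n\|)$ at $x_n$ integrates $w(\|x\|)$ but does not lie in $\mathcal M_{k_{\mathcal X}}$, a contradiction.

Some regular law integrates $w(\|x\|)$, so Section 4.2 applies. If $d<\infty$, use Proposition 4.5 and $m_j\le Cw(2^j)$. If $d=\infty$, use Proposition 4.7 with the weight $Cw$. ∎

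The augmented kernels of [13] depend on the input law. The next result shows that, in finite dimensions, this freedom does not remove the need for moments.

**Theorem 4.9.** *Let $2\le d<\infty$, let $X\sim\mathbb P$, and put $q_j=\mathbb P(2^j\le\|X\|<2^{j+1})$. If*
$$\sum_{j\ge0}\big(2^{j(d-2)}q_j^2\big)^{1/3}<\infty,\tag{4.5}$$
*then some kernel system is monotone at $\mathbb P$. If $\mathbb P$ has a positive, radially symmetric density, then (4.5) is also necessary.*

*Proof.* Assume (4.5). Put $\tau_j=(2^{j(d-2)}q_j^2)^{1/3}+2^{-j}$ and $w_j=(2^{j(d-2)}/\tau_j)^{1/2}$. Then $2^{j(d-2)}w_j^{-2}=\tau_j$ and $q_jw_j\le\tau_j$. Since $\sum_j\tau_j<\infty$, Lemma 4.2 gives a system with $\mathbb P\in\mathcal M_{k_{\mathcal X}}$, which is monotone at $\mathbb P$.

Conversely, a law with a positive radial density is regular, and $\sum_jq_jm_j\le\int\|\Phi\|\,d\mathbb P<\infty$. By Hölder's inequality and Proposition 4.5,
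$$\sum_{j\ge1}\big(2^{j(d-2)}q_j^2\big)^{1/3}\le\Big(\sum_{j\ge1}q_jm_j\Big)^{2/3}\Big(\sum_{j\ge1}2^{j(d-2)}m_j^{-2}\Big)^{1/3}<\infty .\qquad∎$$

## 5. Sensitivity indices for subspaces, with examples

Let $(k_V)$ be monotone at the input law, and suppose that $\operatorname{HSIC}(X,Y)>0$. The indices
$$\mathbb F_V=\frac{\operatorname{HSIC}(X_V,Y)}{\operatorname{HSIC}(X,Y)},\qquad\mathbb T_V=1-\frac{\operatorname{HSIC}(X_{V^\perp},Y)}{\operatorname{HSIC}(X,Y)}$$
lie in $[0,1]$ and are nondecreasing in $V$. They apply to any bounded linear reduction $LX$ through $V=(\ker L)^\perp$.

### 5.1. Moment thresholds

Theorem 4.8 gives the following thresholds, for $\alpha>0$.

| Dimension | Moment assumption | One monotone system exists exactly when |
|---|---|---|
| $d=2$ | $\mathbb E\log^\alpha(e+\lVert X\rVert)<\infty$ | $\alpha>1/2$ |
| $3\le d<\infty$ | $\mathbb E\lVert X\rVert^\alpha<\infty$ | $\alpha>(d-2)/2$ |
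| $d=\infty$ | $\mathbb E\exp(\lVert X\rVert^\alpha)<\infty$ | $\alpha\ge1$ |

### 5.2. Correlated Student inputs

For a spherical Student law with $\alpha$ degrees of freedom, $q_j\asymp2^{-j\alpha}$. By Theorem 4.9, a monotone system exists exactly when $d<2\alpha+2$. For Cauchy inputs, this means $d\le3$.

The same holds for every nonsingular scale matrix. Indeed, if $X=LZ$ with $L$ invertible, then $\pi_VX$ and $\pi_{L^\top V}Z$ determine each other linearly, so kernel systems transfer between $X$ and $Z$.

### 5.3. Function-valued inputs

If $\mathbb Ee^{\varepsilon\|X\|}<\infty$ for some $\varepsilon>0$, as for every Gaussian input, one may use
$$k_V(x,x')=\sum_{n\ge0}\frac{\varepsilon^{2n}}{(n!)^2}\langle x,x'\rangle^n.$$
Here $k_V(x,x)\le e^{2\varepsilon\|x\|}$. Also $\|x\|^n\le\varepsilon^{-n}n!\,k_V(x,x)^{1/2}$, so every law in $\mathcal M_{k_V}$ has an exponential moment and is determined by its moments. Hence $k_V$ is characteristic, and monotonicity follows as in Lemma 4.3.

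For any orthogonal splitting $\mathcal X=\bigoplus_{i=1}^p\mathcal X_i$, expand $(\sum_i\langle x_i,x_i'\rangle)^n$ and group the terms by the set of indices that occur. This shows that the terms $\Delta_A$ in (3.2) are nonnegative. One system thus gives a nonnegative decomposition in every orthogonal coordinate system.

### 5.4. The augmented Gaussian kernels

By Propositions 4.5 and 4.7, no system with bounded $k_{\mathcal X}$ is monotone at a regular law. So the kernels $k_A^*$ of [13] cannot be completed to such a system, whatever kernels are placed on the other subspaces.

An arbitrarily small perturbation is enough, however, whenever some system $(k_V)$ is monotone at the input law. Put $A(V)=\{i:\mathcal X_i\subseteq V\}$. For each $\varepsilon>0$, the kernels $k^*_{A(V)}+\varepsilon k_V$ are characteristic, and they satisfy (1.2) by additivity. On coordinate subspaces, their indices converge to those of [13] as $\varepsilon\to0$.

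## 6. Conclusions

A product kernel makes the HSIC monotone under coordinate marginalization exactly when each factor minus one is positive semidefinite. In that case the HSIC has a nonnegative decomposition for arbitrarily dependent inputs. Monotonicity extends to all linear marginals exactly under the moment conditions of Theorem 4.8.

Two questions remain. The optimal finite-dimensional kernels are defined through the projections $\Pi_V$, and we do not have a closed form for them. We also do not know the analogue of Theorem 4.9 for a single input law in infinite dimensions.
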